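# Short proofs for a sequential optimality condition and the cone-continuity property in mathematical programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

For mathematical programs with equilibrium constraints (MPECs) with continuously differentiable data, Ramos proved three facts. Local minimizers satisfy the sequential condition MPEC-AKKT. The constraint qualification MPEC-CCP is exactly what makes this condition imply M-stationarity for every objective. Finally, MPEC-CCP is strictly weaker than MPEC-RCPLD. We give a short, self-contained proof of this result and of the accompanying normal cone estimate. One minimization over a small ball yields both the estimate and the sequential condition. The two clauses of MPEC-RCPLD merge into one, which immediately bounds a suitably chosen sparsest multiplier. We also shorten the convergence proofs for two relaxation methods, under the hypotheses on tolerances and iterates used by Ramos.

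## 1 Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0,\quad 0\le H(x)\perp G(x)\ge 0, \tag{1}$$

where $f,g,h,H,G$ are continuously differentiable on $\mathbb R^n$, with values in $\mathbb R,\mathbb R^p,\mathbb R^q,\mathbb R^m,\mathbb R^m$ respectively.

Complementarity defeats most classical constraint qualifications (CQs), so it is useful to have optimality conditions that need none. Ramos [15] adapted to (1) the approximate KKT condition [1] and the cone-continuity property [4]. He compared the latter with the MPEC version [6, 7] of the relaxed constant positive linear dependence condition [2]. His central result is spread over several statements, which we collect as follows. Let $x^*$ be a feasible point.

**(A)** If $x^*$ is a local minimizer, it is an MPEC-AKKT point. More generally, every limiting normal to the feasible set at $x^*$ is a limit of combinations of nearby constraint gradients, with the multiplier signs of M-stationarity [15, Theorems 3.1 and 3.7].

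**(B)** MPEC-CCP holds at $x^*$ if and only if, for every objective, MPEC-AKKT at $x^*$ implies M-stationarity. In particular, MPEC-CCP is a CQ [15, Theorem 3.5 and Corollary 3.8].

**(C)** MPEC-RCPLD implies MPEC-CCP, and the converse fails [15, Theorem 4.1 and Example 4.1].

The longest of these proofs is that of (C). It splits a combination of gradients into two sums and rewrites the first in a basis. It then reduces the second by a Carathéodory lemma [2, Lemma 1], fixes the resulting index sets along a subsequence, reassembles the multiplier, and normalizes it. Related proofs appear in [3, 14]. The most recent version we know, due to Wang, Themelis and Patrinos [17, Section 2.4], still passes through the change of basis, the Carathéodory lemma and the subsequence of index sets.

We replace these three stages by one choice. Let $B$ index a basis of the gradients of the constraints that act as equalities. We take a multiplier with the fewest nonzero entries *outside $B$*, counting redundant equalities and inequalities alike. The constant rank clause and the dependence clause of MPEC-RCPLD then supply the same information (Lemma 4.1), and a single exchange step shows that the chosen multipliers are bounded.

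For (A), the usual proof shows that the minimizers of a sequence of penalized problems converge [8, 13, 15]. To reach normal vectors, [15] adds a smooth variational description of regular normals [16, Theorem 6.11] and a diagonal argument. We treat normal vectors directly, in about the space usually spent on minimizers alone. Neither that description nor a convergence proof for penalized minimizers is needed.

The elementary devices we use are known. The exchange step comes from the classical proof of Carathéodory's theorem. Making a penalty function positive on a sphere is due to McShane [12], and quadratic test functions for regular normals are familiar from proximal analysis [5]. Fixing the multiplier cone at the reference point is also known; see [13, Section 5.2] and [17]. The equivalence in (B) is a matter of definitions, as it is in [15].

Section 2 fixes the notation. Section 3 proves (A) and (B), and Section 4 proves (C). Section 5 treats two relaxation methods. No proof below depends on a cited result.

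## 2 Preliminaries

Norms are Euclidean, $\mathbb R_+=[0,\infty)$, $\mathbb R_-=(-\infty,0]$, and $\operatorname{supp}\gamma=\{i:\gamma_i\ne0\}$. The outer limit $\limsup_{x\to x^*}\Gamma(x)$ consists of all limits of sequences $w^k\in\Gamma(x^k)$ with $x^k\to x^*$. For a closed set $X$ and $y\in X$, the regular and limiting normal cones are

$$\widehat N_X(y)=\{\xi:\langle \xi,x-y\rangle\le o(\|x-y\|)\text{ for }x\in X\},\qquad N_X(y)=\limsup_{X\ni x\to y}\widehat N_X(x).$$

Following [15], put $s=p+q+2m$, $\mathcal C=\{c\in\mathbb R_-^2:c_1c_2=0\}$ and

$$F=\big(g,h,(-H_1,-G_1),\dots,(-H_m,-G_m)\big),\qquad \Lambda=\mathbb R^p_-\times\{0\}^q\times\mathcal C^m .$$

The feasible set is $\Omega=F^{-1}(\Lambda)$, and $\nabla F(x)^\top\gamma=\sum_{i=1}^s\gamma_i\nabla F_i(x)$.

Fix $x^*\in\Omega$ and write $N=N_\Lambda(F(x^*))$. Partition $\{1,\dots,m\}$ into

$$\mathcal I=\{i:G_i(x^*)>0\},\qquad \mathcal K=\{i:H_i(x^*)>0\},\qquad \mathcal J=\{i:H_i(x^*)=G_i(x^*)=0\}.$$

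Let $E\subset\{1,\dots,s\}$ be the set of positions in $F$ occupied by the $h_j$, the $-H_i$ with $i\in\mathcal I$, and the $-G_i$ with $i\in\mathcal K$. These constraints act as equalities near $x^*$. Finally, let

$$\mathcal M=\mathbb R_+^2\cup(\mathbb R\times\{0\})\cup(\{0\}\times\mathbb R).$$

**Lemma 2.1.** *The set $N$ is the closed cone of all $\gamma=(\mu,\lambda,(u_1,v_1),\dots,(u_m,v_m))$ such that*

$$\begin{gathered}\mu\ge0,\qquad \mu_j=0\ \text{ if } g_j(x^*)<0,\\ v_i=0\ \ (i\in\mathcal I),\qquad u_i=0\ \ (i\in\mathcal K),\qquad (u_i,v_i)\in\mathcal M\ \ (i\in\mathcal J).\end{gathered}\tag{2}$$

*Moreover:*

*(a) $N_\Lambda(z)\subset N$ for all $z\in\Lambda$ near $F(x^*)$.*

*(b) If $\gamma\in N$ and $\gamma_i'$ is a nonnegative multiple of $\gamma_i$ for every $i\notin E$, then $\gamma'\in N$.*

*Proof.* By their definitions, both normal cones of a product are computed factor by factor. The regular cone of $\mathbb R_-$ is $\{0\}$ at negative points and $\mathbb R_+$ at $0$. That of $\{0\}$ is $\mathbb R$. That of $\mathcal C$ is $\mathbb R\times\{0\}$ at $(0,c)$ and $\{0\}\times\mathbb R$ at $(c,0)$ when $c<0$, and it is $\mathbb R^2_+$ at the origin. Taking outer limits changes only the last cone, which becomes $\mathcal M$. This gives (2) and (a).

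The conditions (2) leave the entries in $E$ free, and they survive multiplication of any entry by a nonnegative number. This gives (b). □

## 3 The sequential optimality condition and its CQ

**Definition 3.1** ([15]). The point $x^*$ is *M-stationary* if $-\nabla f(x^*)\in\nabla F(x^*)^\top N$. It is an *MPEC-AKKT point* if there are $x^k\to x^*$, $\Lambda\ni z^k\to F(x^*)$ and $\gamma^k\in N_\Lambda(z^k)$ with

$$\nabla f(x^k)+\nabla F(x^k)^\top\gamma^k\to0.$$

*MPEC-CCP* holds at $x^*$ if $W\subset\nabla F(x^*)^\top N$, where

$$W:=\limsup_{x\to x^*,\ \Lambda\ni z\to F(x^*)}\nabla F(x)^\top N_\Lambda(z).$$

Lemma 2.1(a) and the admissible choice $z=F(x^*)$ show that

$$W=\limsup_{x\to x^*}\nabla F(x)^\top N. \tag{3}$$

Since $\nabla f$ is continuous,

$$x^*\text{ is an MPEC-AKKT point}\iff-\nabla f(x^*)\in W. \tag{4}$$

We begin with (A).

**Theorem 3.1.** *The inclusion $N_\Omega(x^*)\subset W$ holds. In particular, every local minimizer of (1) is an MPEC-AKKT point.*

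*Proof.* Let $w\in N_\Omega(x^*)$ and $\varepsilon>0$. Choose $y\in\Omega$ and $\xi\in\widehat N_\Omega(y)$ with $\|y-x^*\|\le\varepsilon$ and $\|\xi-w\|\le\varepsilon$. By the definition of a regular normal, there is $r\in(0,\varepsilon]$ such that

$$\psi(x):=\frac{\varepsilon}{r}\|x-y\|^2-\langle\xi,x-y\rangle$$

is positive at every feasible point of the sphere $\|x-y\|=r$. The part of this sphere where $\psi\le0$ is compact and misses $\Omega$. Hence, for some $\rho>0$, the function $\psi+\rho\operatorname{dist}(F(\cdot),\Lambda)^2$ is positive on the whole sphere. It vanishes at $y$, so its minimum over the closed ball is attained at an interior point $\bar x$.

Let $z$ be a point of $\Lambda$ nearest to $F(\bar x)$, and put $\gamma=2\rho(F(\bar x)-z)$. Expanding $\|F(\bar x)-z'\|^2\ge\|F(\bar x)-z\|^2$ gives $\langle\gamma,z'-z\rangle\le\rho\|z'-z\|^2$ for all $z'\in\Lambda$. Thus $\gamma\in\widehat N_\Lambda(z)$.

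The smooth function $\psi+\rho\|F(\cdot)-z\|^2$ lies above the function just minimized and agrees with it at $\bar x$. Its gradient therefore vanishes there:

$$\nabla F(\bar x)^\top\gamma=\xi-\frac{2\varepsilon}{r}(\bar x-y).$$

Consequently,

$$\|\nabla F(\bar x)^\top\gamma-w\|\le3\varepsilon,\qquad\|\bar x-x^*\|\le2\varepsilon,\qquad\|z-F(x^*)\|\le2\|F(\bar x)-F(x^*)\|.$$

Letting $\varepsilon\to0$ gives $w\in W$.

If $x^*$ is a local minimizer, the first-order expansion of $f$ gives $-\nabla f(x^*)\in\widehat N_\Omega(x^*)\subset N_\Omega(x^*)$. Now apply (4). □

Statement (B) follows at once.

**Corollary 3.2.** *MPEC-CCP holds at $x^*$ if and only if, for every continuously differentiable objective, MPEC-AKKT at $x^*$ implies M-stationarity. In that case $N_\Omega(x^*)\subset\nabla F(x^*)^\top N$, and $x^*$ is M-stationary whenever it is a local minimizer.*

*Proof.* Every vector equals $-\nabla f(x^*)$ for some linear $f$, so the equivalence follows from (4). The remaining assertions follow from Theorem 3.1. □

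## 4 Relationship between MPEC-RCPLD and MPEC-CCP

Call a set $S\subset\{1,\dots,s\}$ *dependent at $x$* if the family $(\nabla F_i(x))_{i\in S}$ is linearly dependent, and *independent at $x$* otherwise. In our notation, the condition of [6, 7] reads as follows.

**Definition 4.1.** Let $B\subset E$ index a basis of $\operatorname{span}\{\nabla F_i(x^*):i\in E\}$. *MPEC-RCPLD* holds at $x^*$ if there is a neighborhood $U$ of $x^*$ with two properties.

1. The family $(\nabla F_i(x))_{i\in E}$ has rank $|B|$ for every $x\in U$.
2. Let $S\subset\{i\notin E:F_i(x^*)=0\}$. If some nonzero $\gamma\in N$ with $\operatorname{supp}\gamma\subset B\cup S$ satisfies $\nabla F(x^*)^\top\gamma=0$, then $B\cup S$ is dependent at every $x\in U$.

This is [15, Definition 4.1], apart from two misprints there that are discussed in Remark 1. The next lemma merges the two clauses.

**Lemma 4.1.** *Assume MPEC-RCPLD at $x^*$. If $0\ne\gamma\in N$ and $\nabla F(x^*)^\top\gamma=0$, then $B\cup\operatorname{supp}\gamma$ is dependent at every $x\in U$.*

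*Proof.* If $\operatorname{supp}\gamma$ meets $E\setminus B$, then $B\cup\operatorname{supp}\gamma$ contains more than $|B|$ elements of $E$, and clause 1 applies. Otherwise, apply clause 2 with $S=(\operatorname{supp}\gamma)\setminus E$, which is admissible by (2). □

**Theorem 4.2.** *If MPEC-RCPLD holds at $x^*$, then so does MPEC-CCP.*

*Proof.* Let $w\in W$. By (3), there are $x^k\to x^*$ and $w^k\to w$ with $w^k\in\nabla F(x^k)^\top N$. Among the $\gamma\in N$ with $\nabla F(x^k)^\top\gamma=w^k$, let $\gamma^k$ have the fewest nonzero entries outside $B$. It suffices to show that $(\gamma^k)$ is bounded, since any cluster point $\gamma$ lies in $N$ and satisfies $\nabla F(x^*)^\top\gamma=w$.

Suppose it is not. Along a subsequence, $\|\gamma^k\|\to\infty$ and $\gamma^k/\|\gamma^k\|$ tends to a unit vector $\bar\gamma\in N$ with $\nabla F(x^*)^\top\bar\gamma=0$. Fix $k$ in this subsequence so large that $x^k\in U$, $\operatorname{supp}\bar\gamma\subset\operatorname{supp}\gamma^k$, and $B$ is independent at $x^k$. Lemma 4.1 provides $d\ne0$ with

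$$\nabla F(x^k)^\top d=0,\qquad\operatorname{supp}d\subset B\cup\operatorname{supp}\gamma^k.$$

The set $(\operatorname{supp}d)\setminus B$ is nonempty, because $B$ is independent at $x^k$. Among the numbers $-\gamma_i^k/d_i$ with $i$ in this set, let $t$ have the least absolute value.

Passing from $\gamma^k$ to $\gamma^k+td$ multiplies each entry in this set by $1+td_i/\gamma_i^k\ge0$, and at least one of these factors is zero. The other entries outside $B$ do not change. By Lemma 2.1(b), $\gamma^k+td\in N$. This vector also represents $w^k$ and has fewer nonzero entries outside $B$, a contradiction. □

The following one-dimensional variant of [15, Example 4.1] completes (C).

**Example 4.1** (The implication is strict). Take $g(x)=x^2$, $H(x)=G(x)=x$ and $x^*=0$. The cone $N$ contains $(0,(u,0))$ for every real $u$. Hence $\nabla F(0)^\top N=\mathbb R$, and MPEC-CCP holds. Here $B=E=\emptyset$, and $\gamma=(1,(0,0))\in N$ satisfies $\nabla F(0)^\top\gamma=0$. Since $g'(x)\ne0$ for $x\ne0$, clause 2 of MPEC-RCPLD fails.

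*Remark 1.* Definition 4.1 of the 2017 version of [15] prints "independent" for "dependent". Its equation (39) also has plus signs before $u_i\nabla H_i$ and $v_i\nabla G_i$. The proof there uses dependence and minus signs, as we do; see its equations (45) and (49).

The sign correction is necessary. Take $g(x)=x_1+x_2+x_3^2$, $H(x)=x_1$ and $G(x)=x_2$, so that $\Omega=\{0\}$. With plus signs, a vanishing combination has $u=v=-\mu$, and (2) forces $\mu=0$. The printed condition thus holds vacuously. Yet the origin minimizes $f(x)=x_3$ without being M-stationary, so MPEC-CCP fails by Corollary 3.2.

## 5 Algorithmic applications

Working with the fixed cone $N$ also shortens the analysis of relaxation methods, because one only needs to estimate a distance to $N$. For $t>0$, consider

$$\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&g(x)\le0,\quad h(x)=0,\quad H_i(x)+\sigma t\ge0,\quad G_i(x)+\sigma t\ge0,\\ &\varphi(H_i(x)-t,\,G_i(x)-t)\le0\qquad(i=1,\dots,m).\end{array}\tag{5}$$

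The scheme of Kadrani, Dussault and Benchakroun (KDB) [9] has $\sigma=1$ and $\varphi(a,b)=ab$. The scheme of Kanzow and Schwartz (KS) [10] has $\sigma=0$ and

$$\varphi(a,b)=\begin{cases}ab&\text{if }a+b\ge0,\\-\tfrac12(a^2+b^2)&\text{if }a+b\le0.\end{cases}$$

The two branches and their gradients agree where $a+b=0$.

A point is *$\varepsilon$-stationary* for (5) if it has multipliers $(\mu,\lambda,u,v,\rho)$, with $\mu,u,v,\rho\ge0$, for which the following are at most $\varepsilon$:

- the norm of the gradient of the Lagrangian;
- each constraint violation;
- the absolute value of the product of each inequality constraint with its multiplier.

Limits of such points as $t,\varepsilon\to0$ are feasible for (1), because $\varphi(a,b)=ab$ on $\mathbb R^2_+$. The next statement combines [15, Theorems 5.5–5.8], whose hypothesis on inexact iterates goes back to [11].

**Theorem 5.1.** *Fix either scheme. Let $t_k\downarrow0$, let $\varepsilon_k=o(t_k)$, and let $x^k\to x^*$, where $x^k$ is $\varepsilon_k$-stationary for (5) with $t=t_k$. Assume either that all $\varepsilon_k$ vanish, or that there is $c>0$ such that, for all $i\in\mathcal J$ and all large $k$, the pair $(a,b)=(H_i(x^k)-t_k,\,G_i(x^k)-t_k)$ satisfies*

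$$ab=0,\qquad\text{or}\quad\max\{|a|,|b|\}\ge ct_k,\qquad\text{or (for KDB only)}\quad a,b<0.$$

*Then $x^*$ is an MPEC-AKKT point. If MPEC-CCP holds at $x^*$, it is M-stationary.*

*Proof.* We omit the indices $i$ and $k$ where possible. Put $(\bar u,\bar v)=(u,v)-\rho\nabla\varphi(a,b)$, and form $\gamma^k$ from $\mu$, $\lambda$ and these $m$ pairs. Then $\nabla f(x^k)+\nabla F(x^k)^\top\gamma^k$ is the gradient of the Lagrangian, so it tends to zero. It suffices to prove that $\operatorname{dist}(\gamma^k,N)\to0$, since we may then replace $\gamma^k$ by a nearest point of $N$. We check the conditions (2).

If $g_j(x^*)<0$, then $\mu_j\to0$. If $i\in\mathcal K$, then $a\to H_i(x^*)>0$ and $b\to0$, so eventually $\varphi=ab$. The bounds on the products give $u\to0$ and $\rho b\to0$, and hence $\bar u=u-\rho b\to0$. Symmetrically, $\bar v\to0$ if $i\in\mathcal I$.

Let $i\in\mathcal J$. We may assume $c\le1$, taking $c=1$ in the exact case. Set $\eta=\varepsilon/(ct)$, which tends to zero. For KDB with $a,b<0$, we already have $(\bar u,\bar v)\in\mathbb R^2_+$.

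In all other cases, assume by symmetry that $|a|\ge|b|$. Then $b=0$, or $|a|\ge ct$, or $\varepsilon=0$. Since $\rho|ab|\le\rho|\varphi|\le\varepsilon$, each alternative gives $\rho|b|\le\eta$. Three cases remain.

- If $a\ge0$, then $H\ge t$, so $u\le\eta$. Also $a+b\ge0$, so $|\bar u|=|u-\rho b|\le2\eta$.
- If $a<0$ for KDB, then $\bar u=u-\rho b\ge-\eta$ and $\bar v=v-\rho a\ge0$.
- If $a<0$ for KS, then $a+b\le0$ and $(\bar u,\bar v)=(u+\rho a,v+\rho b)$. When $b=0$, we have $G=t$ and $0\le\bar v\le\eta$. Otherwise $\rho a^2\le2\varepsilon$ gives $\rho|a|\le2\eta$, so $\bar u\ge-2\eta$ and $\bar v\ge-\eta$.

In every case $\operatorname{dist}((\bar u,\bar v),\mathcal M)\le3\eta$. Thus $x^*$ is an MPEC-AKKT point, and Corollary 3.2 gives the last assertion. □

## 6 Conclusions

Statements (A)–(C) have been proved from the definitions, under the assumptions of [15]. Statement (A) takes one minimization over a ball and uses only that $\Lambda$ is closed. Statement (C) takes one sparsest multiplier and one exchange step, and complementarity enters it only through Lemma 2.1. The same lemma reduces four convergence theorems for relaxation methods to a single distance estimate. The other algorithms and CQ comparisons of [15] are not treated here.
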